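# Fixed Working Set Cycles With Over-Relaxation for LS-SVM: A Square-Root Rate in $C$, up to Logarithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sequential minimal optimization (SMO) for the least squares support vector machine (LS-SVM) is slow when the regularization parameter $C$ is large. We multiply every SMO step by one constant $\omega<2$ and repeat a fixed list of working sets, in which a pair may occur many times. For $\ell$ samples, a kernel bounded by one, and $C\ge1$, we prove that there is a list of length $\tilde O(\ell\sqrt{rC})$ that divides the dual gap by four in each pass, for all targets. Here $r\le\ell$ is the numerical rank of the kernel matrix at tolerance $1/C$, and $\tilde O$ hides powers of $\log(\ell C)$. On well-separated samples of polylogarithmic numerical rank, this length is optimal among fixed lists up to logarithms, while every selection rule with exact steps needs $\Omega(\ell C/\log\ell)$ iterations for some real targets. The underlying theorem applies to successive over-relaxation (SOR) on every positive definite matrix. The constants are large, and the construction of the list is not intended as a practical solver.**

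***Index Terms*—Convergence rate, least squares support vector machine (LS-SVM), sequential minimal optimization (SMO), successive over-relaxation (SOR).**

## I. Introduction

The least squares support vector machine (LS-SVM) [1] is trained by solving a dense linear system. Suykens *et al.* [2] used conjugate gradients (CG) for this purpose. Keerthi and Shevade [3] used sequential minimal optimization (SMO) with the maximum violating pair (MVP). Following [4] and [5], Bo, Jiao, and Wang [6] selected the pair by its functional gain (FG). In their experiments FG saves much work at large $C$, but its cost still grows quickly with $C$. The known analyses of MVP [7], [8] give $O(\ell C)$ iterations per constant reduction of the dual gap, and FG inherits this bound. Kao *et al.* [9] showed that linear growth in $C$ occurs for linear SVMs. This leaves the question of whether the choice of working sets can change the exponent of $C$.

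Lee and Sidford [10] obtained the order $\ell\sqrt C$ for coordinate descent by adding momentum. Glasmachers [11] altered the step length of SMO, and Torres-Barrán *et al.* [12] altered its direction. The smallest change is to multiply each step by a constant $\omega\in(1,2)$. This is successive over-relaxation (SOR), which Mangasarian and Musicant [13] applied to SVMs. It keeps the objective monotone and needs no auxiliary vector.

Young [14] proved that SOR replaces the condition number by its square root on consistently ordered matrices. That hypothesis concerns the pattern of zeros and excludes dense kernel matrices. For general positive definite matrices, the bound of Oswald [15] is linear in the condition number. So are the bounds of Oswald and Zhou [16] for random orders and for a well-chosen permutation, and none of these bounds improves when $\omega>1$. Steinerberger [17] studied random reflections, the case $\omega=2$, and asked whether a clever order could do better.

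We prove a square-root bound with no hypothesis on the pattern of zeros. The order is periodic, may repeat indices within a period, and is independent of the right-hand side. For LS-SVM with a bounded kernel it gives $\tilde O(\ell^{3/2}\sqrt C)$ iterations on every data set. It gives $\tilde O(\ell\sqrt C)$ for a Gaussian kernel of fixed width on a bounded domain of fixed dimension. We know of no earlier square-root bound for a fixed order and a constant factor that covers all positive definite matrices. The result does not improve on the operation count of [10]. It shows that, for such kernels, monotone two-variable steps in a predetermined order reach that count up to logarithms.

## II. Working Set Selection Using a Fixed Cycle

Let $\{\mathbf x_i,y_i\}_{i=1}^{\ell}$ be the training samples and $K$ the positive semidefinite kernel matrix. Throughout, $\ell\ge2$, $K_{ii}\le1$, and $C\ge1$. With $Q=K+I/C$, the dual problem is

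$$\max\Big\{D(\boldsymbol\alpha)=\mathbf y^T\boldsymbol\alpha-\tfrac12\boldsymbol\alpha^TQ\boldsymbol\alpha\Big\}\quad\text{s.t.}\quad\sum_i\alpha_i=0. \tag{1}$$

If $\boldsymbol\alpha^*$ is its solution, the dual gap at a feasible point is $D(\boldsymbol\alpha^*)-D(\boldsymbol\alpha)=\frac12\|\boldsymbol\alpha^*-\boldsymbol\alpha\|_Q^2$. Put $\mathbf F=\mathbf y-Q\boldsymbol\alpha$ and $\mu(i,j)=K_{ii}+K_{jj}-2K_{ij}$.

**Algorithm 1: Over-relaxed SMO with a fixed cycle**

1) Take a factor $\omega$, a finite list of pairs, and a feasible $\boldsymbol\alpha$.

2) For each pair $(i,j)$ of the list in turn, compute $t=(F_i-F_j)/(\mu(i,j)+2/C)$. Add $\omega t$ to $\alpha_i$, subtract it from $\alpha_j$, and update $\mathbf F$.

3) Repeat step 2) until the desired accuracy is reached.

An iteration uses two kernel rows, as in [3] and [6]. Its functional gain is $\omega(2-\omega)$ times that of the exact step $\omega=1$. We will take $\omega$ close to 2, so each step gives up almost all of its immediate gain.

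Eigenvalues are listed in decreasing order. Define the numerical rank of $K$ by

$$r=\min\Big\{k\ge1:\ \sum_{j>k}\lambda_j(K)\le \ell/C\Big\}. \tag{2}$$

All constants hidden in $O(\cdot)$ in this section are absolute.

*Theorem 1:* There are a factor $\omega\in(1,2)$ and a list of

$$O\big(\ell\sqrt{rC}\,\log^{7/2}(\ell C)\big)$$

pairs, both depending only on $K$ and $C$, with the following property. For every $\mathbf y$ and every feasible starting point, each pass of Algorithm 1 through the list divides the dual gap by at least four.

Theorem 1 follows from a statement about a general system $A\mathbf z=\mathbf b$. An SOR step at index $i$ adds $\omega(\mathbf b-A\mathbf z)_i/A_{ii}$ to $z_i$.

*Theorem 2:* Let $A$ be a symmetric $n\times n$ matrix with $A_{ii}\le1$ and $\lambda_n(A)\ge1/\kappa>0$. Let $r_0\in\{1,\dots,n\}$ satisfy $\sum_{j>r_0}\lambda_j(A)\le4n/\kappa$. Put $q=\min\{2r_0,n\}$ and $\omega=2-10^{-8}/\sqrt{q\kappa}$. Then there is a list of

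$$O\big(n\sqrt{r_0\kappa}\,\log^{7/2}(2n\kappa)\big)$$

indices along which SOR reduces the $A$-norm of the error by a factor of at least two, for every $\mathbf b$ and every starting point.

The choice $r_0=n$ is always admissible. We first treat this case and then apply it to blocks of size $q$.

### A. Construction

Let $g_1,\dots,g_d$ be unit vectors in $\mathbb R^d$ with $d^{-1}\sum_i g_ig_i^T\succeq\nu I$, where $\nu>0$. Taking traces gives $\nu\le1/d$. Set

$$\delta=10^{-8}\sqrt\nu,\qquad \omega=2-\delta,\qquad \rho=1-\delta,\qquad s=1-\rho^2,$$

$$L=\lceil\log_2(2/\sqrt\nu)\rceil,\qquad \eta=\frac{4\cdot10^{-8}}{L},\qquad G=\frac{d^2}{\eta},\qquad b=d\ln\frac1\eta .$$

Since $\sqrt\nu\,L\le 4L2^{-L}\le2$, we have $\delta\le s\le2\delta\le\eta$. Also $b\le G/2$.

Put $S_i=I-\omega g_ig_i^T$. Then $S_ig_i=-\rho g_i$ and $S_i^2=I-sg_ig_i^T$. For a list $w=(i_1,\dots,i_k)$, write $|w|=k$ and $S_w=S_{i_k}\cdots S_{i_1}$. Each $S_w$ is an invertible contraction. Prepending $i$ to $w$ replaces $S_w$ by $S_wS_i$.

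For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. For vectors, $|\cdot|$ is the Euclidean norm. We write $x_\pm=\max\{\pm x,0\}$.

The list is built in stages. A stage receives a $d\times d$ matrix $R$, the normalized product of the steps chosen so far, and looks for $w$ with $\|S_wR\|<\|R\|$. It begins with a decomposition of the group Lasso type [18].

*Lemma 1:* Let $\|R\|=1$. There are numbers $\theta\ge\sqrt\nu/4$ and $B>0$, a probability vector $p$, unit vectors $f_i$, and a matrix $V$ such that

$$R=V+Y,\qquad Y=B\sum_ip_iE_i,\qquad E_i=g_if_i^T,\qquad V^Tg_i=\theta f_i\ \text{ if }p_i>0. \tag{3}$$

Moreover, $\|V\|\le1$, $\|Y\|\le1$, and $\gamma=\theta B$ satisfies $1/(8L)\le\gamma\le1$.

*Proof:* Let $V_\theta$ be the projection of $R$ onto the convex set $\{V:|V^Tg_i|\le\theta\text{ for all }i\}$, and let $Y_\theta=R-V_\theta$. The KKT conditions give (3) with some $B_\theta\ge0$. Hence $\langle Y_\theta,V_\theta\rangle=\theta B_\theta$. The identity $1=\|V_\theta\|^2+\|Y_\theta\|^2+2\theta B_\theta$ gives the upper bounds.

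Put $J(\theta)=\frac12\|Y_\theta\|^2$. Then $J(1)=0$. For $\theta=2^{-L}$ we have $\|V_\theta\|^2\le\theta^2/\nu\le1/4$, so $J(2^{-L})\ge1/8$. By convexity of the squared norm,

$$J(\theta)-J(2\theta)\le\langle Y_\theta,V_{2\theta}-V_\theta\rangle\le2\theta B_\theta-\theta B_\theta=\theta B_\theta .$$

Summing over $\theta=2^{-1},\dots,2^{-L}$ shows that one of these values has $\theta B_\theta\ge1/(8L)$. All of them exceed $\sqrt\nu/4$. ∎

The stage is a random process in continuous time. In its main case, an auxiliary matrix $U$ is reflected only when this increases $\langle U,V\rangle$. One-sided rates of this kind are borrowed from nonreversible samplers such as the zig-zag process [19]. The matrix $U$ only serves to generate the list and plays no part in Algorithm 1.

**Algorithm 2: One stage of the construction**

1) Take the decomposition (3). Start with the empty list $w$. Draw an independent exponential time $\tau$ of mean one.

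2) If $B/\theta<G$, put $t_2=\min\{2d,B/\theta\}$ and $t_1=B/\theta-t_2$. Until time $\tau$, for each $i$, prepend $i$ to $w$ at rate $p_it_1/\omega$, and prepend $i,i$ at rate $p_it_2/s$.

3) If $B/\theta\ge G$, put $T=\sqrt{GB/\theta}$. Start with a $d\times d$ matrix $U$ of independent standard normal entries, and write $c_i(U)=\langle U,E_i\rangle$. Until time $\tau$, run the following events for each $i$.

   - *Single step*, at rate $p_iT\,c_i(U)_-$: prepend $i$ and replace $U$ by $S_iU$.
   - *Double step*, at rate $p_ib/s$: prepend $i,i$ and replace $U$ by $S_i^2U$.
   - *Kick*, at rate $p_iG$: replace $U$ by $U+xE_i$, with a fresh $x$ uniform on $[-80,80]$.

4) Return $w$.

### B. Analysis of One Stage

*Lemma 2:* The output of Algorithm 2 satisfies

$$\mathbb E\|S_wR\|^2\le1-\eta,\qquad \mathbb E|w|=O\big(d\sqrt{L/\nu}\big).$$

*Proof:* In step 3), $\|U_t\|$ is at most $\|U_0\|$ plus 80 times the number of kicks, and the total event rate is at most $T\|U_t\|+b/s+G$. So the process does not explode, and the polynomially bounded quantities below are integrable.

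For a function $h$ of the state $X_t$,

$$\mathbb E\int_0^\tau h(X_t)\,dt=\int_0^\infty e^{-t}\,\mathbb Eh(X_t)\,dt=\mathbb Eh(X_\tau). \tag{4}$$

Thus the expected sum of the increments of any quantity equals the expectation, at time $\tau$, of the event rates times the mean increments.

**Case 1: $B/\theta<G$.** Let $\Gamma=I-S_w^TS_w$, so that $0\preceq\Gamma\preceq I$. An event prepends a factor $I-aP$, where $P=g_ig_i^T$ and $a\in\{\omega,s\}$. It changes $\Gamma$ by

$$-a(P\Gamma+\Gamma P)+a\big(2-a(1-g_i^T\Gamma g_i)\big)P. \tag{5}$$

Put $\bar\Gamma=\mathbb E\Gamma_\tau$ and $\xi=1-\sum_ip_ig_i^T\bar\Gamma g_i\in[0,1]$. The trace of (5) is $a(2-a)(1-g_i^T\Gamma g_i)$. So (4) gives $d\ge\operatorname{tr}\bar\Gamma\ge t_2\xi$. In particular, $\xi\le1/2$ whenever $t_1>0$.

Now apply (4) to $\langle V,\Gamma V\rangle$. Using (3) and $t_1+t_2=B/\theta$, we get

$$\langle V,\bar\Gamma V\rangle+2\langle Y,\bar\Gamma V\rangle=\theta^2\big[t_1(2-\omega\xi)+t_2(2-s\xi)\big]\ge\theta^2(t_1+t_2)=\gamma .$$

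Adding $\langle Y,\bar\Gamma Y\rangle\ge0$ gives $1-\mathbb E\|S_wR\|^2=\langle R,\bar\Gamma R\rangle\ge\gamma\ge\eta$.

The expected length is at most $B/\theta+4d/\delta$. This has the stated order, because $B/\theta\le\sqrt{GB/\theta}=\sqrt{\gamma G}/\theta\le4d/\sqrt{\eta\nu}$.

**Case 2: $B/\theta\ge G$.** Here $T\ge G$ and $b\theta\le B/2$. Put

$$H=\sqrt{\gamma G}=\theta T=BG/T.$$

Let $\iota$ be an independent index with law $p$, and let $c=c_\iota(U_\tau)$. We show that $U_\tau$ has a large component along $R$, while it stays in an ellipsoid that is thin along $R$ unless $S_w$ contracts $R$.

*Step 1 (the ellipsoid).* Define

$$\Sigma=I-(1-\eta)S_w^TS_w,\qquad \Phi=\langle U,\Sigma^{-1}U\rangle,\qquad h_i=g_i^T\Sigma^{-1}g_i .$$

Then $\eta I\preceq\Sigma\preceq I$, $1\le h_i\le1/\eta$, and $\|U\|^2\le\Phi$. Initially $\Sigma=\eta I$ and $\mathbb E\Phi=G$.

Consider a step with matrix $S\in\{S_i,S_i^2\}$, and write $Sg_i=\beta g_i$. It replaces $U$ by $SU$ and $\Sigma$ by

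$$S\Sigma S+(1-\beta^2)g_ig_i^T=S\big(\Sigma+(\beta^{-2}-1)g_ig_i^T\big)S .$$

So a step does not increase $\Phi$, and it multiplies $\det\Sigma$ by $1+(1-\beta^2)(h_i-1)\ge1$.

For a double step, $1-\beta^2\ge s$ and $s(h_i-1)\le1$. Hence $\ln\det\Sigma$ grows by at least $s(h_i-1)/2$. Its total growth is at most $d\ln(1/\eta)=b$. Double steps have total rate $b/s$, so (4) gives $\mathbb Eh_\iota\le3$ at time $\tau$.

A kick at $i$ increases $\Phi$ by $(6400/3)h_i$ on average. Therefore

$$\mathbb E\|U_\tau\|^2\le\mathbb E\Phi_\tau\le6401\,G. \tag{6}$$

*Step 2 (drift and length).* By (3), $\langle g_ig_i^TU,V\rangle=\theta c_i(U)$ when $p_i>0$. Thus a single step changes $\langle U,V\rangle$ by $\omega\theta c_i(U)_-$, and a double step changes it by $-s\theta c_i(U)$. Kicks have mean zero. By (4) and (3),

$$\mathbb E\langle U_\tau,V\rangle=\omega H\,\mathbb Ec_-^2-b\theta\,\mathbb Ec,\qquad \mathbb E\langle U_\tau,Y\rangle=B\,\mathbb Ec. \tag{7}$$

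By (6), both left sides are at most $\sqrt{6401G}$ in absolute value. Since $b\theta\le B/2$, it follows that $\mathbb Ec_-^2\le\frac32\sqrt{6401/\gamma}$. The expected number of single steps is therefore

$$T\,\mathbb Ec_-\le11\gamma^{1/4}\sqrt G/\theta\le 11\sqrt G/\theta.$$

Adding the double steps gives

$$\mathbb E|w|\le\frac{44\,d}{\sqrt{\eta\nu}}+\frac{2d\ln(1/\eta)}{\delta}=O\big(d\sqrt{L/\nu}\big). \tag{8}$$

*Step 3 (an entropy inequality).* Put $z=T\,\mathbb Ec/G$. We claim that

$$\Pr(|c|\le1)\le z+\tfrac1{20}. \tag{9}$$

The proof weights the paths, as in the integral fluctuation theorems of statistical mechanics [20]. Let $\phi_v$ be the density of a $d\times d$ matrix with independent $N(0,v)$ entries. Let $\psi(x)=\mathbf 1\{|x|\le1\}-1/40$, and define

$$Z_t=\frac{\rho^{(d+1)|w_t|}}{\phi_1(U_0)}\exp\Big\{\sum_{\text{kicks}}\psi(c_i(U))-T\int_0^t\sum_ip_ic_i(U_u)\,du\Big\}.$$

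The first sum is over the kicks up to time $t$, with $i$ the index of the kick and $U$ the state just before it. We show that the measure $\mathbb E[Z_t;\,U_t\in\cdot\,]$ has Lebesgue density at most one.

While the process rests at $U$, the product of its survival probability and its weight decays at the rate

$$\Lambda(U)=T\sum_ip_ic_i(U)_++b/s+G,$$

because $x_-+x=x_+$. Let $m_t^k$ be the density contributed by paths with at most $k$ events. Then $m_t^0=e^{-t\Lambda}$. Decomposing at the last event gives

$$m_t^{k+1}=e^{-t\Lambda}+\int_0^te^{-(t-u)\Lambda}\,\mathcal Jm_u^k\,du, \tag{10}$$

where

$$\begin{aligned}\mathcal Jm(U)=\sum_ip_i\Big\{&Tc_i(U)_+\,m(S_i^{-1}U)+\frac bs\rho^2\,m(S_i^{-2}U)\\&+\frac G{160}\int_{-80}^{80}e^{\psi(c_i(U)-x)}\,m(U-xE_i)\,dx\Big\}.\end{aligned}$$

Here we used that $U\mapsto S_iU$ has absolute determinant $\rho^d$, and that $c_i(S_i^{-1}U)=-c_i(U)/\rho$.

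Since $e^{-1/40}(1+(e-1)/80)\le1$, the bound $m\le1$ implies $\mathcal Jm\le\Lambda$. By (10) and induction, $m_t^k\le1$ for all $k$ and $t$. Letting $k\to\infty$ proves the density bound.

Consequently $\mathbb E[Z_\tau\phi_v(U_\tau)]\le1$, and Jensen's inequality gives $\mathbb E\ln(Z_\tau\phi_v(U_\tau))\le0$. Take $v=6401/\eta$. By (6),

$$\mathbb E\ln\phi_1(U_0)-\mathbb E\ln\phi_v(U_\tau)\le\frac{d^2}2\ln v.$$

Applying (4) to the exponent of $Z_\tau$, we obtain

$$G\Big(\Pr(|c|\le1)-\frac1{40}\Big)\le T\,\mathbb Ec+\frac{d^2}2\ln\frac{6401}\eta+(d+1)\ln\frac1\rho\;\mathbb E|w| .$$

We have $(d+1)\ln(1/\rho)\le4d\delta$. By (8), the last two terms divided by $G$ are at most

$$\frac\eta2\ln\frac{6401}\eta+176\cdot10^{-8}\sqrt\eta+8\eta\ln\frac1\eta<\frac1{40}.$$

This proves (9). In particular, $z\ge-1/20$.

*Step 4 (contraction).* For every real $x$,

$$1\le\mathbf 1\{|x|\le1\}+|x|,\qquad |x|=x+2x_-\le x+\tfrac14+4x_-^2 .$$

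Since $T\ge G$, we have $\mathbb Ec\le z_+$. Taking expectations and using (9) yields

$$\mathbb Ec_-^2+z_+/2\ge7/40.$$

The number $1-b\theta/B$ lies in $[1/2,1]$. So the sum of the two identities (7) gives

$$\mathbb E\langle U_\tau,R\rangle=H\big(\omega\,\mathbb Ec_-^2+(1-b\theta/B)z\big)\ge H\Big(\frac7{40}-\frac1{20}\Big)=\frac H8 .$$

On the other hand, $\langle U,R\rangle^2\le\Phi\,\langle R,\Sigma R\rangle$. The Cauchy–Schwarz inequality and (6) now give

$$\mathbb E\langle R,\Sigma_\tau R\rangle\ge\frac{\gamma}{64\cdot6401}\ge\frac1{512\cdot6401\,L}\ge2\eta .$$

Finally, $\langle R,\Sigma R\rangle\le\eta+1-\|S_wR\|^2$. Hence $\mathbb E\|S_wR\|^2\le1-\eta$. ∎

*Lemma 3:* There is a list $w$ with $\|S_w\|\le1/2$ and $|w|=O\big(d\nu^{-1/2}\log^{5/2}(2/\nu)\big)$.

*Proof:* Start with the empty list. Given the current list $w$, run Algorithm 2 with $R=S_w/\|S_w\|$ and append its output to $w$. After $N=\lceil\eta^{-1}\ln(16d)\rceil$ stages, Lemma 2 gives

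$$\mathbb E\|S_w\|^2\le d(1-\eta)^N\le\frac1{16},\qquad \mathbb E|w|=O\big(Nd\sqrt{L/\nu}\big).$$

By Markov's inequality, with probability at least $1/2$ we have both $\|S_w\|^2\le1/4$ and $|w|\le4\,\mathbb E|w|$. The stated length follows from $d\le1/\nu$. ∎

### C. Proofs of the Theorems

*Proof of Theorem 2:* Let $g_i$ be the $i$th column of $A^{1/2}$, normalized. An SOR step at $i$ multiplies the error vector $A^{1/2}(\mathbf z^*-\mathbf z)$ by $S_i=I-\omega g_ig_i^T$. It suffices to find a list with $\|S_w\|\le1/2$.

For a set $\mathcal I$ of $q$ indices, let $P_{\mathcal I}$ be the orthogonal projector onto the span of $\{g_i:i\in\mathcal I\}$. Since $A_{ii}\le1$, the Gram matrix of these vectors has all eigenvalues at least $1/\kappa$. So Lemma 3 applies in their span with $d=q$ and $\nu=1/(q\kappa)$, and its factor is the stated $\omega$. The steps act as the identity on the orthogonal complement. We obtain a list $w(\mathcal I)$ with

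$$S_{w(\mathcal I)}^TS_{w(\mathcal I)}\preceq I-\tfrac34P_{\mathcal I},\qquad |w(\mathcal I)|=O\big(q\sqrt{q\kappa}\,\log^{5/2}(2q\kappa)\big). \tag{11}$$

If $q=n$, then $n\le2r_0$ and this list proves the theorem.

Otherwise $q=2r_0<n$. Draw $\mathcal I$ with probability proportional to $\det A_{\mathcal I\mathcal I}$. This volume sampling was used for block coordinate descent in [21] and [22], and the estimate below follows [23].

Let $e_q$ denote the $q$th elementary symmetric polynomial. Let $\lambda$ be the eigenvalues of $A$, with orthonormal eigenvectors $v_i$, and let $\lambda_{-i}$ omit the $i$th eigenvalue. For symmetric $M$, the sum of the principal $q\times q$ minors of $A^{1/2}(I+tM)A^{1/2}$ equals $e_q$ of its eigenvalues. Differentiating at $t=0$ gives

$$\sum_{\mathcal I}\det A_{\mathcal I\mathcal I}\,\operatorname{tr}(P_{\mathcal I}M)=\sum_i\lambda_ie_{q-1}(\lambda_{-i})\,v_i^TMv_i.$$

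Hence $\mathbb EP_{\mathcal I}$ has the eigenvalues

$$\frac{\lambda_ie_{q-1}(\lambda_{-i})}{e_q(\lambda)}=\frac{\lambda_i}{\lambda_i+e_q(\lambda_{-i})/e_{q-1}(\lambda_{-i})}.$$

Every set of $q$ indices has at least $r_0$ members greater than $r_0$. Therefore

$$r_0\,e_q(\lambda_{-i})\le e_{q-1}(\lambda_{-i})\sum_{j>r_0}\lambda_j,$$

and so

$$\mathbb EP_{\mathcal I}\succeq\frac{I}{1+4n/r_0}\succeq\frac{r_0}{5n}I .$$

Concatenate the lists of $k=\lceil(7n/r_0)\ln(8n)\rceil$ independent sets. By (11), the resulting list satisfies

$$\mathbb E\|S_w\|^2\le n\Big(1-\frac{3r_0}{20n}\Big)^k\le\frac18.$$

Thus $\|S_w\|\le1/2$ with probability at least $1/2$. Multiplying the length in (11) by $k$ gives the stated bound. ∎

*Proof of Theorem 1:* Put $n=\ell-1$. Write feasible points as $\boldsymbol\alpha=M\mathbf z=(z_1,\dots,z_n,-\sum_iz_i)^T$, and let $A=M^TQM/6$. An over-relaxed SMO step on the pair $(i,\ell)$ is the SOR step at $i$ for $A\mathbf z=M^T\mathbf y/6$. The dual gap is $3\|\mathbf z^*-\mathbf z\|_A^2$.

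We have $A_{ii}=(\mu(i,\ell)+2/C)/6\le1$. Since $|M\mathbf z|\ge|\mathbf z|$, we can take $\kappa=6C$. On the hyperplane $\sum_iz_i=0$ the map $M$ is an isometry, so interlacing gives $6\lambda_{j+1}(A)\le\lambda_j(Q)$. With $r_0=\min\{r+1,n\}$, definition (2) yields

$$\sum_{j>r_0}\lambda_j(A)\le\frac16\sum_{j>r}\lambda_j(Q)\le\frac{2\ell}{6C}\le\frac{4n}\kappa .$$

Theorem 2 now gives the list, and halving the error divides the gap by four. ∎

The proofs describe a randomized construction whose success can be checked by computing $\|S_w\|$. Its expected number of operations is polynomial in $\ell$ and $C$, if we count exact real arithmetic, matrix factorizations, random draws, and the convex projections of Lemma 1 as operations. Volume sampling can be done as in [24]. We make no claim about bit complexity.

## III. Comparative Study

We compare the methods through their iteration bounds and report no experiments. The next theorem shows when the fixed cycle is nearly optimal, and what is lost by insisting on exact steps.

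*Theorem 3:* Suppose that $r\le\ell/4$ and that $\mu(i,j)\ge\zeta^2>0$ for all $i\ne j$. Let SMO start from $\boldsymbol\alpha=0$.

a) Suppose that one sequence of $k$ pairs and factors $\omega_t\in[0,2]$ divides the dual gap by at least four for every $\mathbf y\in\mathbb R^\ell$. Then $k\ge\zeta\ell\sqrt C/51$.

b) There is a $\mathbf y\in\mathbb R^\ell$ for which every sequence of exact steps that divides the dual gap by at least four has length at least $\zeta^2\ell C/(640\ln\ell)$. Here the pairs may depend on $\mathbf y$ in any way.

*Proof:* By (2), $\lambda_j(Q)\le5/C$ for $j>\ell/2$. The corresponding eigenspace meets the hyperplane $\sum_i\alpha_i=0$ in a space of dimension $m\ge\ell/2-1\ge\ell/4$. Let $u_1,\dots,u_m$ be a $Q$-orthonormal basis of this space.

For a pair $(i,j)$, let $g$ be the difference of the two coordinate vectors, scaled so that $\|g\|_Q=1$. A step on this pair maps the error $u=\boldsymbol\alpha^*-\boldsymbol\alpha$ to $u-\omega_t\langle u,g\rangle_Q\,g$. Bessel's inequality, applied to the component of $g$ in the eigenspace, gives

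$$\sum_a\langle u_a,g\rangle_Q^2\le\frac5C|g|^2\le\frac{10}{C\zeta^2}=:\chi^2. \tag{12}$$

Every feasible $u$ occurs as the initial error, namely for $\mathbf y=Qu$. If the final error $u'$ has $\|u'\|_Q\le\|u\|_Q/2$, then

$$\langle u-u',u\rangle_Q\ge\|u\|_Q^2/2. \tag{13}$$

a) Let $g_t$ be the direction of step $t$, and let $W_t$ be the error map of the first $t$ steps. It is a contraction in the $Q$-norm, so $\sum_a\langle W_{t-1}u_a,g_t\rangle_Q^2\le1$. Summing (13) over $u=u_a$ and using (12), we get

$$\frac m2\le\sum_{t=1}^k\omega_t\sum_a\langle W_{t-1}u_a,g_t\rangle_Q\,\langle g_t,u_a\rangle_Q\le2k\chi .$$

Hence $k\ge\zeta\ell\sqrt C/(16\sqrt{10})$.

b) Let $u=\sum_a\pm u_a$ with independent random signs. By (12), Hoeffding's inequality, and a union bound, some choice of signs has $|\langle u,g\rangle_Q|\le2\chi\sqrt{\ln\ell}$ for all pairs. Fix these signs and take $\mathbf y=Qu$.

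After $k$ exact steps, $u-u'=\sum_tc_tg_t$. Step $t$ lowers the squared error by $c_t^2$, so $\sum_tc_t^2\le\|u\|_Q^2=m$. Now (13) gives $m/2\le2\chi\sqrt{km\ln\ell}$. Hence $k\ge m/(16\chi^2\ln\ell)$, which is the stated bound. ∎

Table I collects the bounds for dividing the dual gap by four. Each iteration costs $O(\ell)$ kernel evaluations.

TABLE I
ITERATION BOUNDS FOR SMO IN THE WORST CASE OVER THE TARGETS. THE LOWER BOUNDS ASSUME $r\le\ell/4$ AND $\mu(i,j)\ge\zeta^2$ FOR $i\ne j$

| Steps | Working sets | Upper bound | Lower bound |
|---|---|---|---|
| Exact | MVP or FG | $O(\ell C)$, by [6], [8] | $\Omega(\zeta^2\ell C/\log\ell)$ |
| Exact | Best sequence for the given targets | $O(\ell C)$ | $\Omega(\zeta^2\ell C/\log\ell)$ |
| Over-relaxed | Best fixed list for all targets | $\tilde O(\ell\sqrt{rC})$ | $\Omega(\zeta\ell\sqrt C)$ |

Three cases illustrate the table.

1) *Arbitrary bounded kernels.* Since $r\le\ell$, a pass costs $\tilde O(\ell^{3/2}\sqrt C)$ kernel rows. Up to logarithms, this is the count given for CG by its condition number bound, with $\operatorname{cond}(Q)\le1+\ell C$. It improves on $\ell C$ once $C$ exceeds $\ell$ by a polylogarithmic factor.

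2) *Gaussian kernels.* Let the inputs lie in a fixed ball of $\mathbb R^p$, with $p$ and the width $\sigma$ fixed. Truncate the Taylor series of $\exp(\mathbf x^T\mathbf x'/\sigma^2)$ at degree $J$. This splits $K$ into a matrix of rank at most $(J+1)^p$ and a positive semidefinite remainder. The $i$th diagonal entry of the remainder is the probability that a Poisson variable of mean $|\mathbf x_i|^2/\sigma^2$ exceeds $J$. It is at most $1/C$ for some $J=O(\log2C)$. Hence $r=O(\log^p2C)$, and a pass has $\tilde O(\ell\sqrt C)$ iterations for every such data set and every $C\ge1$.

3) *A nearly tight family.* Take the linear kernel on $\ell$ unit vectors in dimension $O(\log\ell)$ with mutual distances at least one. Normalized random sign vectors have this property with positive probability. Then $r=O(\log\ell)$, and Theorem 3 applies with $\zeta=1$ for large $\ell$. The shortest fixed list has length $\ell\sqrt C$ up to logarithms. For suitable real targets, every rule with exact steps is slower by a factor $\sqrt C$, again up to logarithms. This includes the rule that maximizes the functional gain over all pairs, which is the ideal described in [6].

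## IV. Conclusion

A constant over-relaxation factor and one repeated list of working sets reduce the LS-SVM dual gap to a fraction $\epsilon\le1/2$ of its initial value in $\tilde O(\ell\sqrt{rC}\log(1/\epsilon))$ iterations, for every kernel bounded by one, every $C\ge1$, and all targets. On well-separated samples of polylogarithmic numerical rank, no fixed list is shorter by more than logarithmic factors, and no selection rule with exact steps attains the same order in $C$. The same construction gives SOR a square-root bound on every positive definite matrix, with an extra factor that is at most $\sqrt n$ up to logarithms.

We have not shown that the factor $\sqrt r$ is necessary. The list depends on $K$ and $C$ and must be stored, and our construction of it costs more than solving one system. Finding such lists cheaply and with moderate constants remains open.
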